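# Beyond Re-randomization: Optimal Error Rates for Consistent Weighted Sampling in Fixed Dimension with a Bounded Weight Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Jaccard similarity is commonly estimated by counting collisions among $M$ hash values. Bin-wise consistent weighted sampling re-randomizes a bin whenever it is reused, so the variance inside a bin decays like $1/M$. We determine how far this rate can be improved when the bin width $d$ is fixed and the nonzero weights are real numbers in a fixed interval $[a,1]$, with $0<a<1$.

For $M$ consistent hash functions, coupled arbitrarily and combined with nonnegative data-independent coefficients, the smallest worst-case mean square error is $\Theta((\log M)^d/M^2)$. An unbiased estimator with nearly equal coefficients attains this rate. With exactly equal coefficients, we obtain $O((\log M)^{d+1}/M^2)$. For $d\ge2$, abandoning consistency saves at most one logarithm: arbitrary hash functions, biased or not, have error $\Omega((\log M)^{d-1}/M^2)$. Binary data in fixed dimension admit error $O(1/M^2)$, so weighted data are strictly harder.

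## 1 Introduction

Many search and learning methods compare nonnegative vectors by their weighted Jaccard similarity
$$J(S,T)=\frac{|S\wedge T|}{|S\vee T|},\qquad |S|=\sum_iS_i,$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Hashing expresses $J$ as a collision probability. This form is useful because collisions can be found with hash tables and can be written as inner products of one-hot features.

### 1.1 Consistent Weighted Sampling and Re-randomization

Following [14], a hash function $h$ is **consistent** if it has two properties:

- $h(S)$ is a pair $(i,v)$ with $0<v\le S_i$.
- If $T\le S$ and $h(S)=(i,v)$ with $v\le T_i$, then $h(T)=h(S)$.

Up to renaming the hash values, this covers consistent weighted sampling (CWS) [10, 14] and the rejection, or R-G, algorithm [4, 11, 18].

Li, Li and Zhang [12] introduced bin-wise CWS (BCWS), which splits $D$ coordinates into $K$ bins of width $d=D/K$ and samples inside the bins. A bin may have to supply many samples. Copying one sample leaves a constant variance. Their *re-randomization* draws independent samples instead, so $M$ samples estimate the similarity $J$ of a bin with variance $J(1-J)/M$. We ask for the best way to draw $M$ samples from one bin.

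Fix $d\ge1$ and $0<a<1$. The data range over
$$\mathcal X=(\{0\}\cup[a,1])^d\setminus\{0\}.$$
Since $J$ is scale invariant, this only bounds the ratio of nonzero weights. A **collision estimator** is
$$\hat J(S,T)=\sum_{k=1}^M w_k\,1\{h_k(S)=h_k(T)\},\qquad w_k\ge0.$$
The functions $h_k$ and coefficients $w_k$ may have any joint distribution that does not depend on the data. The *plain average* has $w_k=1/M$. The worst-case mean square error is
$$\mathrm{MSE}(\hat J)=\sup_{S,T\in\mathcal X}\mathbb E\big(\hat J(S,T)-J(S,T)\big)^2.$$
Constants in $O(\cdot)$, $\lesssim$ and related notation may depend on $d$ and $a$.

### 1.2 Related Work

For binary data, SuperMinHash [8] reduces the variance of minwise hashing by a factor of about two on small sets, and C-OPH [13] improves on re-randomized densification. For weighted data, DartMinHash [6] generates independent samples quickly, and Tripp et al. [19] convert independent hashes into random features. To our knowledge, the published variance guarantees for hashing real weights are all of order $1/M$, even in fixed dimension.

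Quasi-Monte Carlo features are known for other kernels; see, e.g., [2]. Our tools come from the same area: Roth's orthogonal function method [5, 17], scrambled nets [9, 15], and weighting points by a density [7].

For boxes under a general measure in $p$ dimensions, discrepancy $O((\log M)^{p-1/2}/M)$ is attainable [1]. Our problem turns out to have $p=d+1$, for which the square of this bound has logarithmic exponent $2d+1$. We need exponent $d$. We also need hash functions rather than points, and an R-G hash uses an unbounded number of random variables.

### 1.3 Summary of Contributions

For fixed $d$ and $a$, we prove the following bounds on the optimal value of $M^2\cdot\mathrm{MSE}$, up to constant factors.

| Hash functions | Coefficients | Lower bound | Upper bound |
|---|---|---|---|
| consistent | nonnegative | $(\log M)^d$ | $(\log M)^d$ |
| consistent | exactly $1/M$ | $(\log M)^d$ | $(\log M)^{d+1}$ |
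| arbitrary, $d\ge2$ | nonnegative | $(\log M)^{d-1}$ | $(\log M)^d$ |

All upper bounds are attained without bias, and all lower bounds allow bias. The lower bounds also hold on every larger domain, including all nonzero nonnegative vectors.

The logarithms are caused by the weights. For binary vectors, use each of the $d!$ minwise hash functions $\lfloor M/d!\rfloor$ times and draw the remaining ones independently. The variance is then at most $d!/(4M^2)$.

## 2 Lower Bounds for Collision Estimators

A **corner** with coefficient $c\in\mathbb R$ is a function $c\prod_{i=1}^p g_i(t_i)$ in which each $g_i$ is monotone and $\{0,1\}$-valued. The first lemma is a form of Roth's argument that tolerates any number of extra corners of small total size.

**Lemma 1.** *Let $n=2^m\ge4$, and give $\Gamma=\{0,\frac1n,\dots,\frac{n-1}n\}^p$ the uniform probability measure. Let $F$ be smooth on $[0,1]^p$ with $|\partial_1\cdots\partial_pF|\ge\gamma>0$. Suppose that $H:\Gamma\to\mathbb R$ is a sum of*

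1. *functions that each ignore some coordinate,*
2. *at most $n/4$ corners, and*
3. *further corners whose absolute coefficients sum to at most $\gamma2^{-p}/4$.*

*Then $\|H-F\|_{L^2(\Gamma)}^2\ge c_p\gamma^2m^{p-1}/n^2$, where $c_p>0$ depends only on $p$.*

On a suitable family of pairs with $d+1$ parameters, every consistent hash function contributes a single corner. This gives the first bound.

**Theorem 1.** *For fixed $d\ge1$ and $0<a<1$, every collision estimator with $M\ge2$ consistent hash functions satisfies*
$$\mathrm{MSE}(\hat J)\gtrsim\frac{(\log M)^d}{M^2}.$$

A general hash function need not have this structure. We show, however, that an accurate estimator must have most of it on a typical small cube. The starting point is the triangle inequality for collisions [4], which holds with equality for certain Jaccard triples. An exact structure theorem for sampling from unweighted sets appears in [3].

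**Theorem 2.** *For fixed $d\ge2$ and $0<a<1$, and all sufficiently large $M$, every collision estimator with $M$ arbitrary hash functions satisfies*
$$\mathrm{MSE}(\hat J)\gtrsim\frac{(\log M)^{d-1}}{M^2}.$$

In particular, for $d\ge2$, any map from $\mathcal X$ to strings of length $M$ over any alphabet has additive error $\Omega((\log M)^{(d-1)/2}/M)$ when normalized Hamming distance is used to approximate $1-J$.

## 3 Coupled Sampling within a Bin

### 3.1 A Bounded Version of the R-G Algorithm

A **dart** is a pair $(i,v)$ with coordinate $i\in[d]$ and height $v\in(0,2)$. It *hits* $S$ if $v\le S_i$. The R-G algorithm draws uniform darts until one hits.

For a finite list $\omega$ of darts, let $h_\omega(S)$ be the first dart hitting $S$ in the extended list
$$\omega,\ (1,a),\ \dots,\ (d,a).$$
This is a consistent hash function on $\mathcal X$. Simply truncating the R-G sequence in this way introduces bias. We remove the bias exactly by changing the distribution of the list.

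Divide the heights into open **cells**: the *low* cell $(0,a)$, the *high* cell $(1,2)$, and *middle* cells of a common length $\ell$ that subdivide $(a,1)$. A **patch** is a finite measure on lists with a fixed sequence of coordinates, whose heights range over a box and have a positive density $f$ there. We use two kinds.

- In a **separated** patch, $f$ is constant, each height ranges over one cell, and no two darts share both a coordinate and a middle cell.
- In a **short** patch, there are $d+1$ darts and $f(v)=Q(v)+\varphi(\sum_{j\in I}v_j)$ for some index set $I$. Here $Q$ is a polynomial, $\varphi$ is analytic near the closed range of its argument, and $f>0$ on the closed box.

**Lemma 2.** *For some $\ell=\ell(d,a)>0$ there is a probability measure $\Pi$ such that*
$$P_{\omega\sim\Pi}\{h_\omega(S)=h_\omega(T)\}=J(S,T)\qquad\text{for all }S,T\in\mathcal X,$$
*and $\Pi$ is a finite sum of separated and short patches, at least one of them short.*

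Lists in separated patches can be much longer than $d+1$. Nevertheless, in either kind of patch, a collision is a disjoint union of boxes that each restrict at most $d+1$ heights. This is why the exponent matches Theorem 1.

### 3.2 Variance Analysis

We sample each patch with scrambled nets and weight each list by the density at its heights.

**Theorem 3.** *Fix $d\ge1$ and $a,\eta\in(0,1)$. For all sufficiently large $M$, there is an unbiased collision estimator on $\mathcal X$ with $M$ consistent hash functions, coefficients satisfying $|Mw_k-1|\le\eta$, and*
$$\mathrm{MSE}(\hat J)\le C_{d,a,\eta}\frac{(\log M)^d}{M^2}.$$

The coefficients can be made equal at the cost of one logarithm.

**Theorem 4.** *Fix $d\ge1$ and $0<a<1$. For every $M\ge2$, there are $M$ jointly distributed consistent hash functions on $\mathcal X$, each with collision probability exactly $J$, whose plain average satisfies*
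$$\mathrm{MSE}(\hat J)\lesssim\frac{(\log M)^{d+1}}{M^2}.$$

In both theorems, each hash function inspects a number of darts bounded in terms of $d$ and $a$.

To use this in BCWS, condition on the bin split. Suppose that both vectors restrict to members of $\mathcal X$ in every bin, and that each bin supplies $M/K\ge2$ samples. If $J_1,\dots,J_K$ are the similarities within the bins, re-randomization has conditional variance $\sum_jJ_j(1-J_j)/(KM)$. Applying Theorem 4 independently in each bin preserves the conditional mean and gives conditional variance $O(K\log^{d+1}(M/K)/M^2)$. The error caused by the split itself is unchanged.

## 4 Conclusion

In fixed dimension and with a bounded weight range, the optimal mean square error of consistent sampling with nonnegative coefficients is $\Theta((\log M)^d/M^2)$. A gap of one logarithm remains for plain averages, and another for arbitrary hash functions with $d\ge2$.

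These are results about rates. The constants in our construction grow quickly with $d$ and $1/a$, and we do not claim a gain at practical sample sizes. We also do not prove upper bounds for an unbounded weight range.

## A Proofs of Theorems

### A.1 Proof of Lemma 1

A *shape* is a vector $r\in\mathbb Z_{\ge0}^p$ with $\sum_ir_i=m-1$. It defines a partition of $[0,1)^p$ into $n/2$ dyadic boxes $R$ with sides $2^{-r_i}$ and volume $|R|=2/n$.

Let $\psi_R$ be the product of the $\pm1$-valued Haar functions of the sides of $R$. These functions, taken over all shapes, are orthogonal in $L^2(\Gamma)$, and $\|\psi_R\|^2=|R|$.

Up to sign, $\langle F,\psi_R\rangle$ is $2^{-p}|R|$ times an average of mixed differences of $F$ with steps $2^{-r_i-1}$. The mixed derivative has constant sign, so
$$|\langle F,\psi_R\rangle|\ge\gamma4^{-p}|R|^2.$$

A function that ignores a coordinate is orthogonal to $\psi_R$. Each factor of a corner has at most one jump. Hence a corner with coefficient $c$ has nonzero inner product with at most one $\psi_R$ of each shape, and this inner product has absolute value at most $|c|2^{-p}|R|$.

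Fix a shape. At least $n/4$ of its boxes receive no contribution from the corners in item 2. Summing over these boxes gives
$$\sum_R|\langle H-F,\psi_R\rangle|\ \ge\ \frac n4\,\gamma4^{-p}\frac4{n^2}-\frac{\gamma4^{-p}}4\cdot\frac2n\ =\ \frac{\gamma4^{-p}}{2n}.$$
By Cauchy–Schwarz and $\sum_R|R|\le1$,
$$\sum_R\frac{\langle H-F,\psi_R\rangle^2}{|R|}\ge\frac{\gamma^216^{-p}}{4n^2}.$$
There are $\binom{m+p-2}{p-1}\ge m^{p-1}/(p-1)!$ shapes, and Bessel's inequality proves the lemma. □

### A.2 Proof of Theorem 1

Let $c=(1+a)/2$ and $Z=(c,\dots,c)$, and let $e_i$ denote the unit vectors. Consider the pairs $(se_1,U)$ with $s\in[a,c]$ and $U\in[c,1]^d$. Let $h$ be consistent, with $h(Z)=(i,v)$. Since $se_1\le Z\le U$, consistency gives
$$1\{h(se_1)=h(U)\}=1\{i=1,\ v\le s\}\cdot1\{h(U)=h(Z)\}.\tag{1}$$

The set $\mathcal U=\{U\in[c,1]^d:h(U)=h(Z)\}$ is closed downward in $[c,1]^d$, again by consistency. It is also closed under $\vee$. Indeed, the sample $h(U\vee U')$ lies under $U$ or under $U'$, so it equals $h(U)$ or $h(U')$. Thus $\mathcal U$ is a product of intervals with left endpoint $c$, and (1) is a corner in $(s,U)$.

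Every realization of $\hat J(se_1,U)$ is therefore a sum of $M$ corners in $d+1$ variables. The target $J(se_1,U)=s/|U|$ has mixed derivative $(-1)^dd!/|U|^{d+1}$, which is bounded away from zero.

Rescale the parameters to the unit cube and apply Lemma 1 with $p=d+1$ and $4M\le n<8M$. For every realization, the average squared error over the grid is $\Omega((\log M)^d/M^2)$. Taking expectations shows that some grid point has mean square error of at least this order. □

### A.3 Proof of Theorem 2

Put $\varepsilon=\max\{1/M,\sqrt{\mathrm{MSE}(\hat J)}\}$. We may assume that $\varepsilon\le(\log M)^d/M$.

For a hash function $h$, write $\chi(A,B)=1\{h(A)=h(B)\}$. The *mass* $W(\cdot)$ of a property is the sum of $w_k$ over the hash functions having it. The norm $\|\cdot\|$ is the $L^2$ norm over the randomness of the estimator.

**Step 1: approximate product structure.** For fixed $A,B\in\mathcal X$, we have
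$$\|W(h(A)=h(B))\|\le\varepsilon\quad\text{if $A$ and $B$ have disjoint supports},\tag{2}$$
$$\|W(h(A\vee B)\notin\{h(A),h(B)\})\|\le4\varepsilon.\tag{3}$$
Inequality (2) holds because $J(A,B)=0$. For (3), put $U=A\vee B$. The expression
$$\chi(U,U)+\chi(A,B)-\chi(A,U)-\chi(B,U)$$
is nonnegative, and is at least one on the event in (3). It vanishes when $\chi$ is replaced by $J$, since $|U|+|A\wedge B|=|A|+|B|$.

For $t\in[a,1]^d$, let $Y'=\sum_{i\ge2}t_ie_i$ and $Y=e_1+Y'$. Define
$$g_1(s)=\chi(se_1,e_1),\qquad g_i(s)=\chi(e_1,e_1+se_i)\quad(i\ge2).$$
Outside $O(1)$ events of the forms (2) and (3), we have $\chi(t_1e_1,Y)=\prod_ig_i(t_i)$. There are two directions to check.

- If every factor is one, repeated use of (3) on $Y=\bigvee_{i\ge2}(e_1+t_ie_i)$ gives $h(Y)=h(e_1)=h(t_1e_1)$.
- If $h(Y)=h(t_1e_1)$, then (2) gives $h(Y)\ne h(Y')$. For $Z=e_1$ and for $Z=e_1+t_ie_i$, we have $Y=Z\vee Y'$, so (3) gives $h(Z)=h(Y)$. Hence every factor is one.

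Let $g_{k,i}$ be the function $g_i$ belonging to $h_k$, and set
$$H_0(t)=\sum_kw_k\prod_ig_{k,i}(t_i),\qquad F(t)=\frac{t_1}{1+t_2+\dots+t_d}.$$
We have shown that
$$\|H_0(t)-F(t)\|\lesssim\varepsilon\quad\text{for every }t.\tag{4}$$

For $i\ge2$ and $s<s'$, apply (2) to $e_1,s'e_i$ and apply (3) to $e_1+se_i,s'e_i$. This gives approximate monotonicity:
$$\|W(g_i(s)=0,\ g_i(s')=1)\|\le5\varepsilon.\tag{5}$$

**Step 2: the first factor changes rarely.** Let $\tau$, a power of two, and $\Lambda\ge1$ be constants to be chosen. We take $M$ large in terms of them. Until they are chosen, no implied constant depends on them.

Let $n$ be the least power of two with $n^{2d+1}\ge\Lambda M$, and put $q=n^2$. Divide $[a,1]$ into $q$ equal *coarse intervals*, and divide each of these into $n$ equal *fine steps*. Let $V_k$ count the fine steps across which $g_{k,1}$ changes. We claim that, for every power of two $\sigma\le n$,
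$$\mathbb E\sum_kw_k(V_k-\sigma)_+\lesssim1/\sigma.\tag{6}$$

Split $[a,1]$ into $\sigma$ equal windows. In a window with fine grid points $s_0<\dots<s_N$, consider
$$\sum_{j=1}^N\big[1-\chi(s_{j-1}e_1,s_je_1)\big]-\big[1-\chi(s_0e_1,s_Ne_1)\big].$$
This is nonnegative, and is at least the number of changes of $g_1$ in the window minus one. When $\chi$ is replaced by $J$, it is at most $x-1+e^{-x}\le x^2/2$, where $x=\log(s_N/s_0)\lesssim1/\sigma$.

Now sum over the windows and hash functions, using $\|\sum_kw_k-1\|\le\varepsilon$. The left side of (6) is $O(1/\sigma+n^3\varepsilon)$. Since $2d+1\ge5$, we have $n^4\varepsilon\to0$, which proves (6).

**Step 3: localization.** Choose coarse intervals $I_1,\dots,I_d$ uniformly, independently of each other and of the estimator. Let $\Gamma$ consist of the $n^d$ fine grid points of $\prod_iI_i$, with right endpoints omitted.

A function *descends* on an interval if it is one at the left endpoint and zero at the right. Call $k$ *active* if $g_{k,1}$ changes across a fine step of $I_1$ and $g_{k,i}$ descends on $I_i$ for every $i\ge2$.

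We modify $H_0$ on $\Gamma$, starting with the inactive terms. If $g_{k,1}$ has no change in $I_1$, the term already ignores $t_1$. Otherwise some $g_{k,i}$ with $i\ge2$ does not descend on $I_i$. Replace that factor by its value at the left endpoint.

This alters the term at $t$ only if $g_{k,i}$ increases from the left endpoint to $t_i$, or from $t_i$ to the right endpoint. By (5), the total alteration at each $t$ has norm $O(\varepsilon)$. Every inactive term now ignores a coordinate.

Next we delete three classes of active terms. Each class has expected mass $O(\varepsilon)$.

*(a) Some $g_{k,i}$ with $i\ge2$ descends on $r\ge2$ coarse intervals.* This function increases across at least $r-1\ge r/2$ coarse intervals. The probability that $k$ is active is at most $r/q$. Summing (5) over the $q$ coarse intervals and over $i$ gives the bound.

Every index outside class (a) can be active for at most one choice of $(I_2,\dots,I_d)$. It is therefore active with probability at most $V_k/q^d$.

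*(b) The index is outside (a), and $V_k>2n$.* Here $V_k\le2(V_k-n)_+$. By (6), the expected mass is $O(1/(nq^d))$, and $1/(nq^d)\le1/M\le\varepsilon$.

*(c) We have $V_k\le2n$, and some $g_{k,i}$ with $i\ge2$ increases across a fine step of $I_i$.* Given $I_2,\dots,I_d$, such indices have expected mass $O(n\varepsilon)$ by (5). Each is active with probability at most $2n/q=2/n$ over the choice of $I_1$.

Let $H$ be the resulting function on $\Gamma$. The preceding bounds and (4) give
$$\mathbb E\,\|H-F\|_{L^2(\Gamma)}\lesssim\varepsilon.\tag{7}$$

**Step 4: counting corners.** In each remaining active term, the factors with $i\ge2$ are monotone on the grid. Write $g_{k,1}$ as a constant plus one signed step for each of its changes in $I_1$. The term becomes a function ignoring $t_1$ plus corners with coefficients $\pm w_k$.

Call a corner *early* if it comes from one of the first $\tau$ changes of $g_{k,1}$ on $[a,1]$, and *late* otherwise. Each change produces a corner for at most one of the $q^d$ choices of intervals. Hence the expected number of early corners is at most
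$$\tau M/q^d\le\tau n/\Lambda.$$
By (6), the absolute coefficients of the late corners have expected sum $O(1/(\tau q^d))$.

After rescaling $\prod_iI_i$ to the unit cube, $F$ satisfies the hypothesis of Lemma 1 with $p=d$ and $\gamma=c_0q^{-d}$, where $c_0=c_0(d,a)>0$. Choose $\tau$ large and then $\Lambda$ large. By Markov's inequality, with probability at least $1/2$ the early corners satisfy item 2 of the lemma and the late corners satisfy item 3. With (7), this gives
$$\varepsilon\gtrsim\frac{(\log n)^{(d-1)/2}}{nq^d}\gtrsim\frac{(\log M)^{(d-1)/2}}M.$$
For large $M$ this lower bound exceeds $1/M$, so $\varepsilon=\sqrt{\mathrm{MSE}(\hat J)}$. □

### A.4 Proof of Lemma 2

The measure constructed below does not depend on $S,T$. For a given pair, put $U=S\vee T$ and $\chi(\omega)=1\{h_\omega(S)=h_\omega(T)\}$. Then $\chi(\omega)=1$ exactly when the first dart of the extended list that hits $U$ also hits $S\wedge T$. Moving a height within the low cell or within the high cell does not affect $\chi$.

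**A telescoping identity.** Let $\xi_1,\xi_2,\dots$ be independent uniform darts. The first one hitting $U$ is uniform among darts hitting $U$, so $\mathbb E\chi(\xi_1,\dots,\xi_m)\to J(S,T)$.

Define a list $z^m$ of $d$ darts, with coordinates $1,\dots,d$ in that order. Its $j$-th height is the lowest height in coordinate $j$ among $\xi_1,\dots,\xi_m$. If this height is low or high, redraw it uniformly in its cell. If there is no such dart, draw a uniform high height. Then
$$\chi(\xi_1,\dots,\xi_m)-\chi(\xi_1,\dots,\xi_{m-1})=\chi(z^{m-1},\xi_m)-\chi(z^{m-1})=:\Delta_m.\tag{8}$$
Indeed, both differences vanish if one of the first $m-1$ darts hits $U$. Otherwise both equal $\chi(\xi_m)-\chi(\emptyset)$.

**A signed mixture.** Let $L\ge2d+1$, and partition the sample space into three events.

- $B$: for every $j\le d$, both $\xi_j$ and $\xi_{d+1+j}$ have coordinate $j$, and $\xi_{d+1+j}$ is low.
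- $R$: the event $B$ fails, and two of the first $L$ darts share a coordinate and a middle cell.
- $G$: neither $B$ nor $R$ occurs.

These events are determined by the coordinates and cells of the first $L$ darts, which we call the *type*.

The probability $\beta=P(B)>0$ does not depend on $L$ or $\ell$. On $B$, the $d$ prescribed low darts act exactly like the appended darts $(1,a),\dots,(d,a)$. Hence $\chi(\xi_1,\dots,\xi_L)=\chi(\xi_1,\dots,\xi_{d+1})$. Given $B$, this shorter list has the uniform law $\mu$ on lists of $d+1$ darts whose first $d$ coordinates are $1,\dots,d$.

For $m\le L$, let $E_m=R$. For $m>L$, let $E_m$ be the event that some dart of $z^{m-1}$ is not low; outside this event, $\Delta_m=0$. Let $\xi'$ be an independent uniform high dart, and define
$$\nu^+=\sum_{m\ge1}P\{(z^{m-1},\xi_m)\in\cdot\,;E_m\},\qquad \nu^-=\sum_{m\ge1}P\{(z^{m-1},\xi')\in\cdot\,;E_m\}.$$
These measures are finite because $P(E_m)$ decays geometrically. Applying (8) on $R$ for $m\le L$, and everywhere for $m>L$, gives
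$$J(S,T)=\mathbb E[\chi(\xi_1,\dots,\xi_L);G]+P(R)\chi(\emptyset)+\int\chi\,d(\beta\mu+\nu^+-\nu^-).\tag{9}$$

Conditioning on the type expresses the first term through finitely many separated patches. The empty list can be replaced by one high dart, which is another separated patch. It remains to show that the last measure is a sum of short patches. We check the form of its density and arrange that $\nu^-\le\beta\mu/2$.

**The terms with $m>L$.** Consider a product of $d$ cells. Let $I_0$, $I$ and $I_1$ index its low, middle and high cells, respectively, with $I_0\ne[d]$. The first $k$ darts all miss a vector $u\in[0,1]^d$ with probability $(1-|u|/(2d))^k$. By differentiation and inclusion–exclusion, the density of $z^k$ on this product is
$$\frac{k(k-1)\cdots(k-|I|+1)}{a^{|I_0|}(2d)^{|I|}}\sum_{A\subseteq I_0}(-1)^{|A|}\left(1-\frac{\sum_{j\in I}z_j+|I_1|+a|A|}{2d}\right)^{k-|I|}.$$

Since $I_0\ne[d]$, the quantity in large parentheses lies in $[1/2,\,1-a/(2d)]$. The sum over $k\ge L$ is therefore an analytic function of $\sum_{j\in I}z_j$ near its closed range. It tends to zero as $L\to\infty$, uniformly in $z$ and $\ell$.

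The last dart, $\xi_m$ or $\xi'$, is independent of $z^{m-1}$ and has constant density on each cell. Fix $L$ so that these terms contribute at most $\beta\mu/4$ to $\nu^-$.

**The terms with $m\le L$.** Given the type, the heights are independent and uniform in their cells. A minimum of such variables has a polynomial density on its cell. Thus these terms of $\nu^\pm$ have polynomial densities on each product of cells.

Consider a product of $d$ cells, $r$ of which are middle cells. Given the type, the density of $z^{m-1}$ there is at most $a^{-d}(L/\ell)^r$.

For $z^{m-1}$ to lie in this product, some $r$ darts with distinct coordinates must fall in prescribed middle cells. The event $R$ also requires a pair of darts sharing a coordinate and a middle cell. At most one member of that pair is among the $r$ chosen darts. Given all other darts, the remaining member falls in the required cell with probability $O(\ell)$.

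By a union bound, the two events hold together with probability $O_L(\ell^{r+1})$. These terms therefore contribute density $O_L(\ell)$ to $\nu^-$. For small $\ell$, their contribution is at most $\beta\mu/4$.

Consequently $\beta\mu+\nu^+-\nu^-\ge\beta\mu/2$. Its restriction to each choice of the last coordinate and each product of cells is a short patch. So (9) defines a nonnegative measure $\Pi$ of the required form. Taking $S=T$ shows that its total mass is one. □

### A.5 Proof of Theorem 3

We use the following facts about scrambled Faure nets [9, 15], also stated in [16, Section 2]. For a prime $b\ge s$ and $N=b^m$, there are random points $x_1,\dots,x_N\in[0,1)^s$ with three properties:

- Each point is uniformly distributed.
- Almost surely, each product of $b$-adic intervals of volume $1/N$ contains exactly one point.
- For every $g\in L^2$, we have $\mathrm{Var}\sum_kg(x_k)\le eN\int g^2$.

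The next lemma collects standard consequences. Its constants may depend on $b$ and $p$.

**Lemma 3.**

*(a) If a box $A$ restricts at most $p$ of the $s$ coordinates, the net above satisfies $\mathrm{Var}\sum_k1_A(x_k)\lesssim(\log2N)^{p-1}$.*

*(b) For every integer $N\ge1$, there are $N$ random points in $[0,1]^p$ such that $\mathbb E\sum_kg(x_k)=N\int g$ for all integrable $g$, and*
$$\mathrm{Var}\sum_kf(x_k)1_A(x_k)\le C_f(\log2N)^{p-1}$$
*for every smooth $f$ on $[0,1]^p$ and every box $A$.*

*Proof.* (a) Write an interval indicator as $\sum_{r\ge0}D_r$, where $D_0$ is its mean and the other $D_r$ are its $b$-adic martingale differences. We have $|D_r|\le1$, and $D_r$ is supported on at most two intervals of length $b^{1-r}$. Thus $\int D_r^2\le2b^{1-r}$.

Expand the product of the $p$ interval indicators. The net integrates all terms with $r_1+\dots+r_p\le m$ exactly. The remaining terms are orthogonal, with total squared norm
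$$\lesssim\sum_{k>m}k^{p-1}b^{-k}\lesssim(m+1)^{p-1}/N.$$
Apply the variance bound to their sum.

(b) Take a net in dimension $p$ with $b^{m-1}<N\le b^m$. Exactly $N$ points have first coordinate below $N/b^m$. Keep these points and rescale that coordinate. The expectation is as claimed, and boxes pull back to boxes, so (a) proves the case $f=1$.

For general $f$, use
$$f(x)=\sum_{I\subseteq[p]}\int_{[0,1]^I}1\{y_I\le x_I\}\,\partial_If(y_I,0)\,dy_I.$$
It writes $f1_A$ as a signed mixture of box indicators, with total variation bounded in terms of $f$. Minkowski's inequality for standard deviations proves the claim. □

**Proof of Theorem 3.** Fix $S,T$, and let $U=S\vee T$. On any patch of Lemma 2,
$$\chi(\omega)=\sum_m1\{\text{the darts before position $m$ miss }U,\ \text{and dart $m$ hits }S\wedge T\},\tag{10}$$
where $m$ runs over the extended list. Each summand is a box indicator in the heights.

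Each of these boxes restricts at most $d+1$ heights. This is immediate for a short patch. In a separated patch, for each coordinate $j$, at most one dart of that coordinate has a cell containing $U_j$. For every other dart, its cell determines whether it misses $U$. Dart $m$ supplies at most one further restriction.

Subdivide the short patches so that $\max f/\min f\le1+\eta/4$ on each. Let $\pi_1,\dots,\pi_r>0$ be the masses of all the patches, with the last one short. Fix a prime $b$ at least as large as every list length. For a small constant $\delta>0$, let $N_0$ be the largest power of $b$ not exceeding $\delta M$, and put
$$N_j=N_0\lfloor M\pi_j/N_0\rfloor\quad(j<r),\qquad N_r=M-\sum_{j<r}N_j.$$
Then $|N_j-M\pi_j|\le r\delta M$ for every $j$.

Sample the patches independently. In a separated patch, use $N_j/N_0=O(1)$ independent nets of size $N_0$. In a short patch, use Lemma 3(b) with $N_j$ points. Map the points affinely to the box $A_j$ of the patch, and give the list with heights $v$ the coefficient
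$$w=\frac{\mathrm{vol}(A_j)\,f(v)}{N_j}.$$

For small $\delta$, we have $|Mw-1|\le\eta$. The estimator has mean $\int\chi\,d\Pi=J(S,T)$. By (10) and Lemma 3 with $p=d+1$, each of the finitely many patches contributes variance $O((\log M)^d/M^2)$, uniformly in $S,T$. □

### A.6 Proof of Theorem 4

A product density can be sampled with equal coefficients by transforming each coordinate separately. The next lemma shows that logarithmically many products suffice.

**Lemma 4.** *For $M\ge2$, each short patch is a sum of $O(\log M)$ nonnegative product measures and a nonnegative measure of mass $O(1/M)$.*

*Proof.* Let $p=d+1$. Cut the box into finitely many boxes with sides at most $\delta$, a small constant independent of $M$. Rescale one of them to $t\in[0,1]^p$. Taylor expansion gives
$$f=f_0+Q_0(t)+\sum_{n\ge1}c_n(x_1+\dots+x_p)^n,\qquad x_j=\alpha_jt_j,\quad0\le\alpha_j\le1.$$
Here $f_0\ge\min f>0$, and $Q_0$ has $O(1)$ monomials with coefficients $O(\delta)$. Cauchy's estimates give $|c_n|\le(C\delta)^n$.

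Group the series into blocks $N\le n<2N$, for $N=1,2,4,\dots$. For one block, put $E(y)=\sum_{k<2N}y^k/k!$. The polynomial
$$\zeta\mapsto\prod_{j=1}^pE(2N\zeta x_j)$$
has degree below $2Np$. For $n<2N$, its coefficient of $\zeta^n$ is $(2N)^n(\sum_jx_j)^n/n!$.

Extract these coefficients by averaging over the $(2Np)$-th roots of unity. The whole block becomes
$$\sum_\zeta\lambda_\zeta\prod_jE(2N\zeta x_j),\qquad\sum_\zeta|\lambda_\zeta|\le\sum_{N\le n<2N}|c_n|,$$
where we used $n!\le(2N)^n$. Every factor has absolute value at most $e^{2N}$. Expanding real parts and including the monomials of $Q_0$, we obtain
$$f=f_0+\sum_r\kappa_r\prod_j\phi_{r,j}(t_j),\qquad\kappa_r\ge0,\quad-1\le\phi_{r,j}\le1.$$
Block $N$ contributes $O(N)$ terms, with total coefficient at most $(C'\delta)^N$.

Choose $\delta$ so that $C'\delta\le1/2$ and $\sum_r\kappa_r\le f_0$. Then
$$f=\Big(f_0-\sum_r\kappa_r\Big)+\sum_r\kappa_r\Big(1+\prod_j\phi_{r,j}\Big).$$
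Every term in the last sum splits into nonnegative products, because
$$1+\prod_j\phi_j=2^{1-p}\sum_{\substack{\sigma\in\{\pm1\}^p\\ \sigma_1\cdots\sigma_p=1}}\ \prod_j(1+\sigma_j\phi_j).$$
The constant, the monomials and the blocks with $N\le\log_2M$ give $O(\log M)$ products. The other blocks give a nonnegative remainder of mass $O(1/M)$. □

**Proof of Theorem 4.** By Lemmas 2 and 4, $\Pi$ equals $\sum_{j\le r}\pi_j\Pi_j$ plus a nonnegative remainder of mass $O(1/M)$, with $r=O(\log M)$. Among the probability measures $\Pi_j$, a bounded number are normalized separated patches. The others are product measures in $d+1$ heights.

Independently for each $j$, draw $N_j=\lfloor M\pi_j\rfloor$ lists as follows.

- For a product measure, use Lemma 3(b) and apply the quantile function in each coordinate. Boxes pull back to boxes. By (10), the collision count has variance $O((\log M)^d)$, with a constant independent of the product measure.
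- For a separated patch, expand $N_j$ in base $b$ and use $O(\log M)$ independent nets. By (10) and Lemma 3(a), the collision count has variance $O((\log M)^{d+1})$.

There remain $M'=M-\sum_jN_j=O(\log M)$ lists. If $M'>0$, draw them independently from the probability measure $(M\Pi-\sum_jN_j\Pi_j)/M'$. They add variance at most $M'/4$.

The total collision count thus has variance $O((\log M)^{d+1})$, and the expected counting measure of the $M$ lists is exactly $M\Pi$. After a uniform shuffle, each list has law $\Pi$, so each hash function has collision probability $J$. Dividing the count by $M$ proves the theorem. □
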